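# The Exact Number of Sufficient Wavelet Variances for Latent Time Series and Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wavelet-moment methods rest on the premise that a few wavelet variances retain the information in a large dependent sample. We determine how many are needed. For $N$ observations on a $d$-dimensional lattice, from a sum of arbitrarily many Gaussian first-order autoregressions, we construct a statistic with $(1+o(1))(\log N)^2/(2\pi^2d)$ entries that is asymptotically sufficient in Le Cam's sense. All but a negligible fraction of its entries are wavelet variances. The constant is exact: with any smaller constant, every choice of polynomial moments has deficiency tending to one. For a much wider class, which contains arbitrary sums of Exponential and Matérn fields of bounded smoothness, $O(\log^{d+1}N)$ entries suffice. The results are uniform in the number, variances and ranges of the latent components.

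**Keywords and phrases:** Wavelet Variance, Asymptotic Sufficiency, Latent Models, Moment Selection, Spatial Models.

## 1. Introduction

Likelihood inference for time series and random fields becomes expensive as the sample grows, especially for *latent* models, in which the data are a sum of unobserved processes. The Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013) avoids this cost by fitting models to a short vector of Wavelet Variances (WV). When extending it to robust and spatial estimation, Guerrier and Molinari (2016a) argue that it also removes the problem of moment selection, because the WV condense the information in the spectral density. For a series of length $N$ they use fewer than $\log_2N$ of them. The argument is repeated in Guerrier et al. (2022), but it has remained informal. Related work is reviewed in Appendix A.

The precise version of this premise is sufficiency. One short vector, computed before a model is chosen, should serve as well as the whole sample for estimation, testing, model selection and Bayesian inference. Likelihood expansions around a fixed model do not settle the question. The number of latent components is unknown, their parameters may coalesce, their ranges may exceed the observation window, and in two or more dimensions the edges of the window affect the likelihood at first order.

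This paper shows that such a vector exists and finds its length. For sums of first-order autoregressions in dimension $d$, the necessary and sufficient number of moments is asymptotically

$$D_N^*=\frac{(\log N)^2}{2\pi^2d}.\tag{1.1}$$

This number is attained by the WV of suitably designed filters together with a few block means. It cannot be lowered by autocovariances, periodogram averages or moments of higher order. The premise of the GMWM is therefore right about the kind of statistic, but one WV per octave is asymptotically too few.

Section 2 constructs the statistic and states its sufficiency for a general class of models. Section 3 establishes (1.1), Section 4 applies the results to standard models, and Section 5 concludes. The proofs are in Appendices B and C.

## 2. Sufficient Wavelet Variances for Random Fields

Let $X$ be a Gaussian field observed on $\Lambda=\{1,\dots,L\}^d$, with $N=L^d$. Its mean is an unknown polynomial of degree less than a fixed $q\ge1$. As in wavelet analysis and restricted likelihood, the data are the contrasts $X(u)=\sum_tu_tX_t$, where $u$ ranges over the space $\mathcal M$ of real arrays on $\Lambda$ that annihilate these polynomials. The contrasts are centred, with variance

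$$\|u\|_f^2=\int|\hat u|^2f,\qquad \hat u(\omega)=\sum_tu_te^{\mathrm it\cdot\omega}.$$

Here $\int$ is the normalized integral over the torus $[-\pi,\pi]^d$. The spectral density $f$ is even and positive away from $0$. It need not be integrable, so intrinsically stationary fields are allowed.

Write $P_f$ for the law of the data and $P_f^S$ for that of a statistic $S$. Following Le Cam (1964), the deficiency of $S$ over a class $\mathcal F$ is

$$\Delta_N(S)=\inf_K\sup_{f\in\mathcal F}\|P_f-KP_f^S\|_{TV}\in[0,1],$$

where $K$ ranges over Markov kernels. We call $S$ *asymptotically sufficient* if $\Delta_N(S)\to0$.

Let $x(\omega)=\sum_{l=1}^d4\sin^2(\omega_l/2)$ and $r=\sqrt x\asymp|\omega|$. We assume that there are constants $c_0,C_0>0$ and $0\le b<d+2q$ such that every $f\in\mathcal F$ satisfies the following conditions:

**(C1)** If $0<r(\omega)\le r(\omega')$, then $C_0^{-1}\le f(\omega)/f(\omega')\le C_0\{r(\omega')/r(\omega)\}^b$.

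**(C2)** For each $\omega\neq0$, $f$ extends holomorphically to the complex ball of radius $c_0r(\omega)$ around $\omega$, where $|f|\le C_0f(\omega)$.

Condition **(C1)** permits a pole at the origin, and Condition **(C2)** asks for smoothness only relative to the distance from that pole. Both are preserved, with the same constants, under arbitrary positive linear combinations. They therefore need only be checked for the individual components of a latent model.

We now define the statistic, starting with a partition of the frequencies into bands. Set $n_i=2^{i^2}$ and $s_i=L/n_i$, and define $I$ by $n_{I+1}\le L<n_{I+2}$. For $0\le i\le I$, fix $\omega_i$ with $s_ir(\omega_i)=1$. Put $A=d+2q$. Let $\theta$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, with $\theta'(y)\propto(y-1)^{4A}(2-y)^{4A}$ in between. With $\vartheta_i=\frac\pi2\theta(s_ir)$ for $i\le I$ and $\vartheta_{I+1}=0$, define

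$$\chi_i=\sin\vartheta_i\cos\vartheta_{i+1},\qquad\text{so that}\qquad\sum_{i=j}^I\chi_i^2=\sin^2\vartheta_j .$$

The $i$th band $B_i$ is the support of $\chi_i$.

Next we choose the filters in each band. Fix $\gamma\in(0,1/2]$ and set $\delta_i=n_i^{-d/2-\gamma}$. Let $D_i$ be the smallest dimension of a linear space of bounded measurable functions that approximates every member of

$$\mathcal G_i=\{f(\omega_i)/f:\ f\in\mathcal F\}$$

within $\delta_i$, uniformly on $B_i$. Lemma B.1 replaces this space by the span of at most $D_i$ smooth even functions $v_{il}$, $l\ge1$. With $M_i=1+\max_l\sup_{B_i}|v_{il}|$, the ideal transfer functions are

$$\varphi_{i0}=\chi_i,\qquad\varphi_{il}=\chi_i\sqrt{M_i+v_{il}}.$$

To obtain finite filters, let $\ell_i=L/\sqrt{n_i}$, and let $\eta$ be a smooth even function, equal to one on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. For $\varphi$ supported in $B_i$, put $T_i\varphi=x^A[\varphi/x^A]_i$, where $[\,\cdot\,]_i$ multiplies the $t$th Fourier coefficient by $\eta(t/\ell_i)$. For large $L$, the filter with transfer function $T_i\varphi$ is supported in $[-2\ell_i,2\ell_i]^d$, and it annihilates the trend. Let $W_t$ be its output on the set $\Lambda_i$ of sites $t$ with $t+[-2\ell_i,2\ell_i]^d\subset[1,L]^d$. The empirical WV is

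$$\hat\nu_i^2(\varphi)=\frac1{|\Lambda_i|}\sum_{t\in\Lambda_i}W_t^2 .$$

This is the maximal-overlap estimator of Percival (1995), except that our band-pass filters are not dilates of a single wavelet.

Finally, divide each side of $\Lambda$ into $\lceil\log\log L\rceil$ nearly equal parts. Let $U$ collect the contrasts of the resulting block means, and define

$$S=\big(U,\ (\hat\nu_i^2(\varphi_{il}))_{3\le i\le I,\ l\ge0}\big).\tag{2.1}$$

The filters depend on $L$ and on the class $\mathcal F$, but not on the data or on the model within the class.

**Theorem 2.1.** *Under Conditions (C1) and (C2), the statistic (2.1) has $O(\log^{d+1}N)$ entries and is asymptotically sufficient. More precisely, there are kernels $K$ such that*

$$\sup_{f\in\mathcal F}\mathbb E_f\|P_f(\cdot\mid S)-K(\cdot\mid S)\|_{TV}\to0 .$$

Once the filters are available, each WV is computed by fast Fourier transforms, so $S$ costs $O(N\log^{d+2}N)$ operations. The following corollary spells out what is retained.

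**Corollary 2.1.** *Under Conditions (C1) and (C2), for any loss with values in $[0,1]$ and any procedure based on the data, there is a randomized procedure based on $S$ whose risk is the same up to $o(1)$. For any prior on $\mathcal F$, the expected total variation distance between the exact posterior and the posterior given $S$ is $o(1)$. Both statements are uniform in $f$, the loss, the procedure and the prior.*

## 3. The Exact Number of Moments

We now consider the basic latent class $\mathcal L$, formed by the spectral densities

$$f(\omega)=\int_{[0,\infty]}\frac{1+t}{x(\omega)+t}\,\mu(dt),\tag{3.1}$$

where $\mu$ is any finite nonzero positive measure. An atom at $t=\infty$ contributes white noise. An atom at finite $t$ contributes a first-order conditional autoregression, which is intrinsic if $t=0$. The class satisfies Conditions **(C1)** and **(C2)** with $b=2$, as verified in Section 4. The next theorem is our main result.

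**Theorem 3.1.** *Let $d,q\ge1$ and $\mathcal F=\mathcal L$.*

*(i) There is an asymptotically sufficient statistic of the form (2.1) with $(1+o(1))D_N^*$ entries.*

*(ii) Fix $\epsilon>0$. If a statistic $S$ has at most $(1-\epsilon)D_N^*$ entries, each a polynomial of degree $N^{o(1)}$ in the data, then $\Delta_N(S)\to1$.*

*(iii) There is $c>0$ such that $\Delta_N(S)\to1$ for every statistic $S$ taking at most $\exp(c\log^3N)$ values.*

Some restriction on the entries is unavoidable in (ii), since a single real number can encode the whole sample. Polynomials cover the classical moment statistics, and their values are allowed to be known exactly. Part (iii) instead covers arbitrary statistics stored with finite precision. In both cases the deficiency tends to its largest possible value.

The constant has a simple interpretation. Around frequency $n/L$, the sample determines $f$ to a relative accuracy of about $n^{-d/2}$. Rational approximation of $1/f$ to this accuracy takes about $(d/\pi^2)\log n$ functions per unit of $\log n$. Integrating over $0\le\log n\le\log L$ gives (1.1).

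## 4. Applications

### 4.1. Application to Time Series Models

If $z$ is complex and $|z-\omega|\le c_0r(\omega)$ with $c_0$ small, then $|x(z)-x(\omega)|\le x(\omega)/2$. Hence, in any dimension, $(x+t)^{-p}$ satisfies Conditions **(C1)** and **(C2)** uniformly in $t\ge0$ and $0\le p\le b/2$. By summation, so does $\mathcal L$.

For $d=1$, an AR(1) process with coefficient $\rho\in(0,1]$ has spectral density proportional to $1/\{x+(1-\rho)^2/\rho\}$. Thus $\mathcal L$ contains all sums of white noise, a random walk and positively correlated AR(1) processes. These include the state-space and gyroscope models of Guerrier and Molinari (2016a), and $q=2$ allows an unknown drift. One may also add ARMA components of bounded order, with roots bounded away from the unit circle. Theorem 2.1 then still gives $O(\log^2N)$ entries, and this order is optimal by Theorem 3.1.

By Theorem 3.1(ii), the usual $J\le\log_2N$ wavelet variances have deficiency tending to one over $\mathcal L$, whatever the wavelet. By (iii), the same holds for their robust versions when each is stored with $O(\log N)$ bits. These statements concern the whole class and do not contradict consistency for a fixed model. They are also asymptotic: the leading term (1.1) only overtakes $\log_2N$ at $N\approx2\cdot10^{12}$.

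### 4.2. Application to Spatial Models

A Matérn field with smoothness $\nu$, sampled on the lattice, has spectral density proportional to

$$\sum_{k\in\mathbb Z^d}\big(t+|G(\omega+2\pi k)|^2\big)^{-\nu-d/2}.$$

Suppose that $\nu\le\nu_0<q$ and that the anisotropy matrix $G$ has bounded condition number. On $[-\pi,\pi]^d$, the term $k=0$ satisfies **(C1)** with $b=d+2\nu_0$, and every other term varies by a bounded factor. Each term satisfies **(C2)** because $|\omega+2\pi k|\ge r(\omega)$. None of the constants depends on $t$. Gaussian covariance models of bounded range also satisfy both conditions, since their normalized spectral densities lie in a compact family of entire functions that are positive on the torus.

The Exponential model is the case $\nu=1/2$. In the plane, one statistic with $O(\log^3N)$ entries is therefore asymptotically sufficient for all sums of Exponential models and a nugget. The ranges may be fixed, proportional to $L$, or anything else, so increasing-domain and fixed-domain regimes are covered simultaneously.

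## 5. Conclusion

For the latent models considered here, a polylogarithmic number of wavelet variances and a few block means asymptotically carry all the information in the sample. For sums of first-order autoregressions, the exact number of moments is $(1+o(1))(\log N)^2/(2\pi^2d)$.

The results concern uncontaminated Gaussian data. We give no rate for the deficiency and do not study the numerical design of the filters. For sums of Exponential models in dimension $d\ge2$, we do not claim that the exponent $d+1$ is optimal.

## Appendix A: Short literature review

The information in the WV has mostly been studied through identifiability. Greenhall (1998) shows that the Allan variance need not determine the spectrum, while Guerrier and Molinari (2016b) and Guerrier et al. (2022) identify particular latent models. Moulines et al. (2008) study wavelet Whittle estimation of a memory parameter. Dahlhaus and Künsch (1987) obtain efficiency for fixed spatial models by tapering, and our restriction to interior coefficients serves the same purpose. Chong and Mies (2025) develop parametric likelihood asymptotics for Gaussian arrays, and Balanov et al. (2026) compare moment and likelihood information in latent-variable models with weak signals.

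Exact sufficiency of fixed dimension is essentially a feature of pure autoregressions (Arató, 1961). The closest asymptotic result is that of Golubev et al. (2010). They show that a Gaussian time series, with a smooth spectral density bounded above and below, is equivalent to independent observations in the frequency domain. Butucea et al. (2024) treat locally stationary series. These classes exclude the near-unit roots in $\mathcal L$, and the question of a shortest statistic is not considered. Hayashi and Tan (2018) find the minimal code length of approximately sufficient statistics, with a strong converse, for independent observations and a parameter of fixed dimension. We know of no earlier upper or lower bound on the number of sufficient moments for the classes studied here.

Several of our tools have precedents. Hazan et al. (2017) use a small universal filter bank to predict linear dynamical systems. The passage from Zolotarev numbers to low-rank approximation is classical, and we use it in the form given by Beckermann and Townsend (2017). Localization by a preliminary estimator goes back to Le Cam, and Lemma B.1 uses the classical choice of a basis of maximal volume. Lemma B.5 is a convergence of subspaces in the sense of Mosco (1969). Lemma C.1 uses an integration by parts related to the van Trees inequality (Gill and Levit, 1995).

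## Appendix B: Asymptotic Sufficiency

For quantities attached to band $i$, we write $y\prec z$ if $|y|\le C_\varepsilon n_i^\varepsilon z$ for every $\varepsilon>0$, uniformly in $L$, $i$ and $f$. In particular, $C^i\prec1$ and $n_{i+1}\prec n_i$. Within one band we drop the index from $n,s,\ell,T$ and, by homogeneity, normalize $f(\omega_i)=1$. Define

$$\langle v,w\rangle_i=s^d\!\int\chi_i^2vw,\qquad|v|_i^2=\langle v,v\rangle_i,\qquad\|v\|_{(p)}=\max_{|\alpha|\le p}s^{-|\alpha|}\sup_{B_i}|\partial^\alpha v| .$$

On $B_i$ we have $1\le sr\prec1$. Conditions **(C1)** and **(C2)** then give $\|f^{\pm1}\|_{(p)}\prec1$ for every $p$. Also $\|\chi_i\|_{(4A)}\prec1$, and $|\Lambda_i|\asymp L^d$ for $i\ge3$. We denote the Frobenius norm by $\|\cdot\|_F$ and use the bound of Devroye et al. (2018):

$$\|\mathcal N(0,\Sigma)-\mathcal N(0,\Sigma')\|_{TV}\le\tfrac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F.\tag{B.1}$$

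### B.1. The Filters

**Lemma B.1.** *We have $D_i=O(i^{2d+1})$. There are at most $D_i$ even functions $v_{il}$, orthonormal for $\langle\cdot,\cdot\rangle_i$, with $\|v_{il}\|_{(p)}\prec1$ for every $p$, such that the orthogonal projection $\pi_i$ on their span $V_i$ satisfies $\|g-\pi_ig\|_{(0)}\prec\delta_i$ for all $g\in\mathcal G_i$.*

*Proof.* By **(C2)** and Cauchy's estimate, $1/f$ is holomorphic and bounded by $2/f(\omega)$ within distance $cr(\omega)$ of $\omega$. Cover $B_i$ by $O(i)$ smaller balls of this kind. On each, Taylor polynomials of degree $O(i^2)$ achieve accuracy $\delta_i$. This bounds $D_i$, and in particular $D_i\prec1$.

We next prove an interpolation inequality: if $\|v\|_{(p)}\prec n^d$ for every $p$, then

$$\|v\|_{(m)}\prec|v|_i+n^{-d}\quad\text{for every }m.\tag{B.2}$$

The boundary of $B_i$ consists of nearly spherical level sets of $r$. Hence, for small $\lambda$, each $\omega\in B_i$ lies in a convex subset of $B_i$ of diameter at most $\lambda/s$, which contains a ball of radius $c\lambda/s$ at distance at least $c\lambda/s$ from the boundary. On that ball, $\lambda^{4A+1}\prec\chi_i$. Compare $v$ with its Taylor polynomial of degree $p-1\ge m$ at $\omega$, and use the equivalence of norms on polynomials. This gives

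$$\|v\|_{(m)}\prec\lambda^{-m-d/2-4A-1}|v|_i+\lambda^{p-m}\|v\|_{(p)}.$$

Taking $\lambda=cn^{-\varepsilon}$ and $p$ large proves (B.2).

Let $\pi$ be the orthogonal projection on the space defining $D_i$, and let $D$ be the dimension of the span of $\pi\mathcal G_i$. Choose $g_1,\dots,g_D\in\mathcal G_i$ so that the volume spanned by their projections is at least half its supremum. By Cramer's rule, each $g\in\mathcal G_i$ has $\pi g=\sum c_l\pi g_l$ with $|c_l|\le2$. Therefore $|g-\sum c_lg_l|_i\le(1+2D)\delta_i$.

Let the $v_{il}$ be the left singular vectors of the map $c\mapsto\sum c_lg_l$ whose singular values are at least $\delta_i$. Discarding the others costs at most $2\sqrt D\delta_i$, so $|g-\pi_ig|_i\prec\delta_i$. Moreover $\|v_{il}\|_{(p)}\prec\delta_i^{-1}\le n^d$. Apply (B.2) first to $v_{il}$ and then to $g-\pi_ig$. $\square$

Call $\varphi$ *regular* if it is real, even, of class $C^{4A}$ on the torus and supported in $B_i$, with $\|\varphi\|_{(4A)}\prec1$. The $\varphi_{il}$ are regular. Put $\zeta=\min\{sr,1/(sr)\}$, and note that $\int\zeta^A\le Cs^{-d}$.

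**Lemma B.2.** *If $\varphi$ is regular and $f$ satisfies (C1), then*

$$|\varphi-T\varphi|\,f^{\pm1/2}\prec n^{-2A}\zeta^A.\tag{B.3}$$

*If $v$ is even, $\|v\|_{(4A)}\prec1$ and $1+\|v\|_{(0)}\le M\prec1$, then*

$$\hat m(v)=s^d\{\hat\nu_i^2(\chi_i\sqrt{M+v})-M\hat\nu_i^2(\chi_i)\}$$

*estimates $\langle v,f\rangle_i$ with root mean squared error $\prec n^{-d/2}$.*

*Proof.* Let $\psi=\varphi/(sr)^{2A}$, which is regular. We have $[\psi]_i(\omega)=\int_{\mathbb R^d}\psi(\omega-\xi/\ell)\check\eta(\xi)\,d\xi$, where $\check\eta$ is a Schwartz function with integral one and all other moments zero. Taylor's formula gives $\psi-[\psi]_i\prec(s/\ell)^{4A}=n^{-2A}$. Where $r\ge2\max_{B_i}r$, the decay of $\check\eta$ improves this to $(\ell r)^{-4A}$. Elsewhere $sr\prec1$. Hence

$$\varphi-T\varphi\prec n^{-2A}(sr)^{2A}(1+sr)^{-4A}\le n^{-2A}\zeta^{2A}.$$

Since $f^{\pm1}\le C\zeta^{-b}$ and $b<A$, (B.3) follows.

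By (B.3), $s^d\hat\nu_i^2(\varphi)$ has bias $\prec n^{-2A}$ as an estimator of $s^d\int\varphi^2f$. Its variance is at most $2s^{2d}|\Lambda_i|^{-1}\int|T\varphi|^4f^2\prec n^{-d}$. Apply this to both terms of $\hat m(v)$. $\square$

### B.2. Edge Effects

We identify real sequences in $\ell^2(\mathbb Z^d)$ with their Fourier transforms. Functions of $\omega$ act by multiplication, and $\mathbf 1_\Gamma$ denotes restriction to a set of sites $\Gamma$. Given $f$, let $\Pi$ be the orthogonal projection on $\{\sqrt f\hat u:u\in\mathcal M\}$. We represent the data by the vector $Z$ in this space such that $\langle Z,\sqrt f\hat u\rangle=X(u)$. Under $P_{f'}$, its covariance is $\Pi(f'/f)\Pi$.

**Lemma B.3.** *Let $f$ satisfy (C1). Put $\omega^+=\omega$ if $Lr(\omega)\ge1$, and $\omega^+=\omega_0$ otherwise. For $u\in\mathcal M$ and any function $a$,*

$$|\hat u(\omega)|^2\le CL^d\min(1,Lr)^{2q}\,\frac{\|u\|_f^2}{f(\omega^+)},\qquad\|a\Pi\|_F^2\le CL^d\int a^2\min(1,Lr)^{2q-b}.$$

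*Proof.* We have $\hat u=\hat u*k$, where $k$ has Fourier coefficients $\eta(t/2L)$. For every $p$, $|\partial^\alpha k(\omega)|\le C_pL^{d+|\alpha|}(1+L|\omega|)^{-p}$. By **(C1)**, $1/f(\omega')\le C(1+L|\omega-\omega'|)^b/f(\omega^+)$, with distances taken on the torus. The Cauchy–Schwarz inequality gives

$$|\partial^\alpha\hat u(\omega)|^2\le CL^{d+2|\alpha|}\|u\|_f^2/f(\omega^+).$$

Since $\hat u$ vanishes to order $q$ at zero, Taylor's formula yields the first bound.

For the second, an orthonormal basis $(e_k)$ of any subspace of $(\mathcal M,\|\cdot\|_f)$ satisfies $\sum_k|\hat e_k(\omega)|^2\le2\sup|\hat u(\omega)|^2$, where the supremum is over the unit vectors of that subspace. Multiply by $a^2f$, use **(C1)** and integrate. $\square$

**Lemma B.4.** *Let $f$ satisfy (C1) and $\|f\|_{(4A)}\prec1$, and let $\varphi$ be regular. Then $\varphi^2f\,\Pi=O+E$, where $O=\Pi O\Pi$,*

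$$\langle Z,OZ\rangle=|\Lambda_i|\,\hat\nu_i^2(\varphi)\qquad\text{and}\qquad\|E\|_F\prec n^{d/2-1/4}.$$

*Proof.* Put $a=\varphi\sqrt f$, $a'=(T\varphi)\sqrt f$ and $a''=T(\varphi f)/\sqrt f$. By (B.3), all three are $\prec\zeta^A$, and their differences are $\prec n^{-2A}\zeta^A$. Take $O=a'\mathbf 1_{\Lambda_i}a'$. Its two properties hold because the filter centred at any site of $\Lambda_i$ belongs to $\mathcal M$.

Let $\Gamma$ be the set of sites at sup-distance greater than $2\ell$ from $\Lambda$. Let $\Gamma'$ be the complement of $\Lambda_i\cup\Gamma$, so that $|\Gamma'|\le CL^{d-1}\ell$. Then

$$E=(a\mathbf 1_{\Lambda_i}a-a'\mathbf 1_{\Lambda_i}a')\Pi+a\mathbf 1_{\Gamma'}a\Pi+a\mathbf 1_\Gamma a\Pi .$$

Since $\|\mathbf 1_{\Lambda_i}a\|_F^2=|\Lambda_i|\int a^2\prec n^d$, and likewise for $a'$, the first term has norm $\prec n^{d/2-2A}$. The second has squared norm $\prec|\Gamma'|s^{-d}\le Cn^{d-1/2}$.

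For the third term, the sequence $a''\sqrt f\hat u=T(\varphi f)\hat u$ vanishes on $\Gamma$ for all $u\in\mathcal M$. Thus $\mathbf 1_\Gamma a\Pi=\mathbf 1_\Gamma(a-a'')\Pi$, whose norm is $\prec n^{d/2-2A}$ by Lemma B.3. $\square$

### B.3. The Lowest Frequencies

Fix a large integer $j$. Constants do not depend on $j$ unless they carry it as a subscript. Let $g=1/f$ and $g_i=\pi_ig$. By Lemma B.1, $g_i/g-1\prec\delta_i$ on $B_i$. For each of the three powers of two $c\in(g(\omega_j)/4,\,2g(\omega_j)]$, define

$$\frac1{\tilde f}=g\cos^2\vartheta_j+\sum_{i\ge j}\chi_i^2g_i,\qquad\frac1{f^\circ}=c\,(s_jr)^b\cos^2\vartheta_j+\sum_{i\ge j}\chi_i^2g_i.\tag{B.4}$$

Then $\tilde f\asymp f$ everywhere. Also $f^\circ\asymp f$ on $\{s_jr\ge1\}$, and $f^\circ\asymp f(\omega_j)(s_jr)^{-b}$ on $\{s_jr\le2\}$. It follows that both functions satisfy **(C1)** with a constant independent of $j$, and that $\tilde f\le Cf^\circ$. They coincide on $\{s_jr\ge2\}$. In every band $i\ge j$, the normalized $f^\circ$ satisfies $\|f^\circ\|_{(4A)}\prec1$. Finally, (B.1) and Lemma B.3 give

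$$\|P_f-P_{\tilde f}\|_{TV}^2\le CL^d\int(\tilde f/f-1)^2\le C\sum_{i\ge j}n_i^{-\gamma}.\tag{B.5}$$

From now on, $\Pi$ and $Z$ are defined with respect to $f^\circ$. Let $\mathcal M_0\subset\mathcal M$ consist of the contrasts that are constant on blocks, and let $\Pi_0$ be the corresponding projection. Observing $U$ amounts to observing $\Pi_0Z$. Put $H=\Pi(\tilde f/f^\circ-1)\Pi$, and let $Q_c$ be the law under which

$$Z\sim\mathcal N(0,\ \Pi+\Pi_0H\Pi_0).$$

This covariance is at most $C\Pi$, and $dQ_c/dP_{f^\circ}$ is a function of $U$.

**Lemma B.5.** *For fixed $j$, $\|P_{\tilde f}-Q_c\|_{TV}\to0$ as $L\to\infty$, uniformly in $f$ and $c$.*

*Proof.* Lemma B.3 applied to $\tilde f$ gives $\int_{s_jr\le2}|\hat u|^2f^\circ\le C_j\|u\|_{\tilde f}^2$, because $b<d+2q$. Hence $\Pi+H\ge c_j\Pi$ for some $c_j>0$. By (B.1), it suffices to show that the right-hand side of

$$\|H-\Pi_0H\Pi_0\|_F\le C\|1\{s_jr\le2\}(\Pi-\Pi_0)\|_F$$

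tends to zero along every sequence of $L,f,c$ with $L\to\infty$.

Normalize $f^\circ(\omega_0)=L^d$ and put $w_L(\xi)=L^{-d}f^\circ(\xi/L)$. By the last step in the proof of Lemma B.3 and dominated convergence, it is enough to prove the following claim. If $u_L\in\mathcal M$ has unit norm and is orthogonal to $\mathcal M_0$, both for $\|\cdot\|_{f^\circ}$, then $v_L(\xi)=\hat u_L(\xi/L)$ tends to zero for every $\xi\ne0$.

*Passing to a limit.* By **(C1)** and (B.4), the functions $\log w_L$ are bounded and equicontinuous on compact subsets of $\mathbb R^d\setminus\{0\}$. Along a subsequence, $w_L\to w$ locally uniformly there, and $w$ satisfies **(C1)** with $|\xi|$ in place of $r$. By **(C1)** and Lemma B.3,

$$w_L\le C\max(1,|\xi|^{-b})\ \text{ on }[-\pi L,\pi L]^d,\qquad|v_L|\le C\min(1,|\xi|)^q(1+|\xi|)^{b/2}\ \text{ on }\mathbb R^d.\tag{B.6}$$

The measures with masses $u_{L,t}$ at the points $t/L$ are thus bounded in a Sobolev space of negative order. A further subsequence converges to a distribution $u$ supported in $[0,1]^d$, and $v_L$ converges pointwise to its Fourier transform $v$. By (B.6), the moments of $u$ of order less than $q$ vanish. By Fatou's lemma, $v\in L^2(w)$. We must show that $v=0$.

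*Orthogonality in the limit.* Let $\psi\in C_c^\infty((0,1)^d)$ be real, with vanishing moments of order less than $q$. Sample $L^{-d}\psi(t/L)$ once in each block, and extend it as a constant on the block. The moments of this array in the variable $t/L$, of order less than $q$, are $o(1)$. Remove them by adding $o(1)$ multiples of the arrays obtained in the same way from fixed test functions dual to the monomials. We get $\psi_L\in\mathcal M_0$ with $\psi_{L,t}=L^{-d}\{\psi(t/L)+o(1)\}$, uniformly in $t$. Then

$$\int_{[-\pi L,\pi L]^d}|\hat\psi_L(\xi/L)-\hat\psi(\xi)|^2w_L(\xi)\,d\xi\to0.$$

On $|\xi|\ge1$, this follows from Parseval's identity and Poisson summation, since $w_L\le C$ there. On $|\xi|\le1$, it follows by dominated convergence, since both transforms are $O(|\xi|^q)$. As $u_L$ is orthogonal to $\psi_L$, (B.6) and dominated convergence give $\int_{\mathbb R^d}v\,\overline{\hat\psi}\,w\,d\xi=0$.

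*Density.* Shrink $u$ towards the centre of the cube and mollify it. This produces test functions $\psi$ of the above kind. By **(C1)**, dilations by factors near one are uniformly bounded on $L^2(w)$. They are therefore strongly continuous, as $C_c(\mathbb R^d\setminus\{0\})$ is dense. Mollification converges in $L^2(w)$ by dominated convergence. Hence $v$ lies in the closure of the functions $\hat\psi$, and it is also orthogonal to them. So $v=0$. $\square$

### B.4. Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* Since $I\le\sqrt{\log_2L}$, Lemma B.1 gives the number of entries. We construct the kernel for fixed large $j$.

*Step 1: a preliminary estimator.* For $i\ge j$, let $\hat g_i$ minimize the strictly convex function

$$\Phi(v)=\sum_{l\ge1}\langle v,v_{il}\rangle_i\,\hat m(v_{il})-\langle\log v,1\rangle_i$$

over those $v\in V_i$ that are positive on $B_i$. We take $M=M_i$ in $\hat m$, so that $\Phi$ depends only on $S$.

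The gradient of $\Phi$ at $g_i$ has coordinates $\hat m(v_{il})-\langle v_{il},1/g_i\rangle_i$. By Lemmas B.1 and B.2, its norm is at most $n^{-d/2+1/20}$, except with probability $\prec n^{-1/10}$. On the ball $|v-g_i|_i\le n^{-d/2+1/10}$ we have $g_i/2\le v\le2g_i$, so the inverse Hessian has norm $\prec1$. Outside the exceptional event, $\Phi$ therefore exceeds $\Phi(g_i)$ on the boundary of this ball, and the minimizer exists and lies inside it. Undoing the normalization, the event

$$\Omega=\big\{|\hat g_i-g_i|_i\le n_i^{-d/2+1/10}/f(\omega_i)\ \text{ for all }i\ge j\big\}$$

satisfies $P_f(\Omega^c)\le C\sum_{i\ge j}n_i^{-1/20}$.

Let $\hat c$ be $\hat g_j(\omega_j)$ rounded down to a power of two. On $\Omega$, it is one of the three values of $c$. Define $\hat f$ like $f^\circ$ in (B.4), with $\hat c$ and $\hat g_i$ in place of $c$ and $g_i$, and set

$$K(\cdot\mid S)=P_{\hat f}(\cdot\mid S).$$

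If some $\hat g_i$ does not exist, take $\hat f=1$. All our Gaussian laws are equivalent, so we fix their conditional versions by Bayes' formula from a single one of them.

*Step 2: a uniform likelihood expansion.* Fix $c$. On $\Omega\cap\{\hat c=c\}$, we have $\hat f=f^\circ/(1+h_\beta)$ for some $\beta$, where

$$h_\beta=\sum_{i\ge j}\sum_{l\ge0}\beta_{il}\varphi_{il}^2f^\circ,\qquad|\beta_{il}|\le\bar\beta_i:=n_i^{-d/2+1/8}/f(\omega_i).$$

For large $j$, every $\beta$ in this box has $|h_\beta|\le1/2$. Write $P_\beta$ for the corresponding law and $h=h_\beta$. By the block inversion formula, the precision of $Z$ under $P_\beta$ is

$$\Pi+\Pi h\Pi-\Pi h\Pi^\perp\{\Pi^\perp(1+h)\Pi^\perp\}^{-1}\Pi^\perp h\Pi .$$

Thus $\log(dP_\beta/dP_{f^\circ})$ equals a constant, minus $\frac12\langle Z,hZ\rangle$, plus a term between $0$ and $\|\Pi^\perp hZ\|^2$.

Apply Lemma B.4 to $f^\circ$ and each $\varphi_{il}$, and call the remainders $E_{il}$. The parts $O_{il}$ contribute a function of $S$ to $\langle Z,hZ\rangle$ and nothing to $\Pi^\perp hZ$. Hence $\log(dP_\beta/dP_{f^\circ})=G_\beta(S)+R_\beta$, where, simultaneously for all $\beta$ in the box,

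$$|R_\beta|\le R:=\sum_{i,l}\bar\beta_i\big|\langle Z,E_{il}Z\rangle-\mathbb E_{Q_c}\langle Z,E_{il}Z\rangle\big|+\Big(\sum_{i,l}\bar\beta_i\|E_{il}Z\|\Big)^2 .$$

Under $Q_c$, the Gaussian vector $Z$ has covariance at most $C\Pi$. So each centred quadratic form has subexponential norm at most $C\|E_{il}\|_F$, and each $\|E_{il}Z\|$ has subgaussian norm at most $C\|E_{il}\|_F$. By Lemma B.4,

$$\sum_{i,l}\bar\beta_i\|E_{il}\|_F\le\tau_j:=C\sum_{i\ge j}n_i^{-1/10}.$$

The triangle inequality for these norms gives $\mathbb E_{Q_c}(e^R-1)\le C\tau_j$ for large $j$.

*Step 3: conditional laws.* Since $S$ contains $U$, we have $Q_c(\cdot\mid S)=P_{f^\circ}(\cdot\mid S)$. With respect to this law, $P_\beta(\cdot\mid S)$ has density proportional to $e^{R_\beta}$. Every positive integrable variable $Y$ satisfies $\mathbb E|Y/\mathbb EY-1|\le2\mathbb E|Y-1|$. Consequently,

$$\sup_\beta\|P_\beta(\cdot\mid S)-Q_c(\cdot\mid S)\|_{TV}\le\min\{1,\ \mathbb E_{Q_c}(e^R-1\mid S)\}.$$

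The $P_f$-expectation of the right-hand side is at most $C\tau_j+\|P_f-Q_c\|_{TV}$. For any two laws, we also have

$$\mathbb E_P\|P(\cdot\mid S)-Q(\cdot\mid S)\|_{TV}\le2\|P-Q\|_{TV}.\tag{B.7}$$

Summing over the three values of $c$ yields

$$\mathbb E_f\|P_f(\cdot\mid S)-K(\cdot\mid S)\|_{TV}\le P_f(\Omega^c)+\sum_c\big(C\tau_j+3\|P_f-Q_c\|_{TV}\big).$$

Take the supremum over $f$ and the upper limit in $L$. By (B.5) and Lemma B.5, the result tends to zero as $j\to\infty$. Letting $j$ grow slowly enough with $L$ proves the theorem. $\square$

*Proof of Corollary 2.1.* Draw $X^*$ from $K(\cdot\mid S)$. Applying the given procedure to $X^*$ proves the first claim. Under any prior, the joint laws of $(f,X)$ and $(f,X^*)$ are within $o(1)$ of each other. Since $S(X^*)=S(X)$, the conditional law of $f$ given $X^*$ is its posterior given $S$. The second claim follows from (B.7), conditioning now on the second coordinate. $\square$

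## Appendix C: The Number of Moments

### C.1. Upper Bound

*Proof of Theorem 3.1(i).* We use two known results. First, functions $F(x)$ of the form (3.1) are the nonzero Stieltjes functions, and if $F$ is one then so is $1/\{xF(x)\}$ (Schilling et al., 2012, Theorems 6.2 and 7.3). Second, for $0<x_0<x_1$ and $D\ge1$, there is a ratio $\mathcal R=p_1/p_2$ of real polynomials of degree at most $D$ such that

$$\frac{\sup_{[x_0,x_1]}|\mathcal R|}{\inf_{(-\infty,0]}|\mathcal R|}\le z_D:=4\exp\Big(-\frac{\pi^2D}{\log(16x_1/x_0)}\Big).$$

This is the bound on Zolotarev numbers in Beckermann and Townsend (2017, Corollary 3.2 and the Möbius transformation in the proof of Corollary 4.2).

For $t\ge0$, the function $\{1-\mathcal R(x)/\mathcal R(-t)\}/(x+t)$ belongs to the $D$-dimensional space $\{p/p_2:\deg p<D\}$. It approximates $1/(x+t)$ on $[x_0,x_1]$ with relative error at most $z_D$. This property passes to positive combinations and their limits, hence to all Stieltjes functions. After multiplication by $x$, a single space of dimension $D$ approximates every $1/f$, $f\in\mathcal L$, with relative error at most $z_D$.

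Take $[x_0,x_1]$ to be the range of $x$ on $B_i$. Then $x_1/x_0=2^{4i+4}$ for $i<I$, and $x_1/x_0=2^{O(I)}$ for $i=I$. The members of $\mathcal G_i$ are at most $x_1/x_0$, so it suffices to have $z_D\le\delta_ix_0/x_1$. Therefore $D_I=O(I^3)$ and, for $i<I$,

$$D_i\le\pi^{-2}(2d+4\gamma)(\log2)^2\,i^3+O(i^2).$$

Since $I^2\log2\le\log L$, the statistic (2.1) has at most

$$\frac{d+2\gamma}{2\pi^2}\log^2L+O(\log^{3/2}L)=\Big(1+\frac{2\gamma}d+o(1)\Big)D_N^*$$

entries. Apply Theorem 2.1, and let $\gamma$ tend to zero slowly enough with $L$. $\square$

### C.2. Lower Bounds

We first show that polynomial statistics cannot accurately determine more parameters than they have entries. We then exhibit almost $D_N^*$ parameters that the data do determine accurately.

**Lemma C.1.** *Let $\sigma$ be uniform on $[1,2]^m$, and let $S:\mathbb R^m\to\mathbb R^D$ be a polynomial map of degree at most $p$, with $p\ge1$ and $D<m$. For every measurable $G:\mathbb R^D\to\mathbb R^m$ and every $\delta>0$,*

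$$\mathbb P\big(|G(S(\sigma))-\sigma|_\infty<\delta\big)\le6m^3p\,\delta.$$

*Proof.* We may assume that $G$ is smooth, by approximating it almost everywhere under the law of $S(\sigma)$ and using Fatou's lemma.

Select a maximal generically independent set of rows of the Jacobian of $S$, forming a matrix $J(\sigma)$. Outside a null set, $\Theta=\mathrm{Id}-J^T(JJ^T)^{-1}J$ is the orthogonal projection on the kernel of the Jacobian, so $\operatorname{tr}\Theta\ge1$. Its entries are bounded by one and are ratios of polynomials of degree at most $2mp$. On almost every line parallel to an axis, each entry is therefore constant or takes each value at most $2mp$ times. Its total variation on that line is at most $4mp$.

Let $H_k(\sigma)$ be $\sigma_k-G_k(S(\sigma))$ clipped to $[-\delta,\delta]$. Since $\Theta$ annihilates the gradient of $G_k\circ S$, almost everywhere

$$\sum_l\Theta_{kl}\,\partial_lH_k=\Theta_{kk}\,1\{|\sigma_k-G_k(S(\sigma))|<\delta\}.$$

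Integration by parts along lines gives $|\mathbb E\,\Theta_{kl}\partial_lH_k|\le(4mp+2)\delta$. Sum over $k$ and $l$, and use $\Theta_{kk}\ge0$ and $\operatorname{tr}\Theta\ge1$. $\square$

Fix $\varepsilon\in(0,1/4)$ and define

$$a=\frac{(1-\varepsilon)d}{8\pi^2},\qquad y_k=\sqrt{k/a},\qquad t_k=e^{y_k}/L^2 .$$

Keep the integers $k$ for which $2\varepsilon\log L\le y_k\le2(1-\varepsilon)\log L$. Their number is

$$m=(1-\varepsilon)(1-2\varepsilon)D_N^*+O(1).$$

For $\sigma\in[1,2]^m$, let $f_\sigma=\sum_k\sigma_k^2\sqrt{t_k}/(x+t_k)$, which belongs to $\mathcal L$.

**Lemma C.2.** *There is an estimator $\hat\sigma(X)$ such that $\sup_\sigma P_{f_\sigma}\big(|\hat\sigma-\sigma|_\infty\ge N^{-\varepsilon^2/5}\big)\to0$.*

*Proof.* In the variable $y=\log(L^2x)$,

$$rf_\sigma=\Psi(y):=\sum_k\frac{\sigma_k^2}{2\cosh\{(y-y_k)/2\}}\le2m .$$

Define the entire functions

$$\psi_k(z)=\frac{\sin\pi(az^2-k)}{\pi(az^2-k)}\,e^{-(z-y_k)^2},\qquad\kappa_k(z)=\frac{\psi_k(z+\mathrm i\pi)+\psi_k(z-\mathrm i\pi)}{2\pi}.$$

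Both are real on the real line, and $\psi_k(y_l)=1\{k=l\}$. The Fourier transform of $1/\{2\cosh(y/2)\}$ is $\pi/\cosh(\pi\xi)$, while that of $\kappa_k$ is $\hat\psi_k(\xi)\cosh(\pi\xi)/\pi$. The convolution of these two functions is thus $\psi_k$, and

$$\sigma_k^2=\int_{\mathbb R}\kappa_k(y)\Psi(y)\,dy.\tag{C.1}$$

Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$, for real $y$ we have

$$|\kappa_k(y)|\le C\exp\{(1-\varepsilon)d|y|/4-(y-y_k)^2\}.\tag{C.2}$$

For $0\le y\le2\log L$, the same calculation on discs of radius $1/\log L$ and Cauchy's estimate give $|\kappa_k^{(p)}(y)|\le C_p(\log L)^p(Lr)^{(1-\varepsilon)d/2}$.

Consider the bands with $L^{\varepsilon/2}\le n_i\le L^{1-\varepsilon/2}$. For large $L$, their weights $\chi_i^2$ sum to one whenever $|y-y_k|\le(\varepsilon/2)\log L$. By (C.2), inserting this sum in (C.1) changes the integral by less than any power of $1/L$.

The substitution $z_l=2\sin(\omega_l/2)$ and polar coordinates show that, on $\{r\le1\}$, the measure on the torus has image $r^dw(r)\,dy$, with $w$ smooth and positive on $[0,1]$. Therefore

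$$\int_{\mathbb R}\chi_i^2\kappa_k\Psi\,dy=\langle v,f_\sigma\rangle_i,\qquad v=s_i^{-d}r^{1-d}\kappa_k(y)/w(r).$$

In these bands $\log L\prec1$. Hence $\|v\|_{(4A)}\prec s_i^{-1}n_i^{(1-\varepsilon)d/2}$ and $f_\sigma(\omega_i)\prec s_i$. After rescaling $v$ and $f_\sigma$, Lemma B.2 estimates this term with root mean squared error $\prec n_i^{-\varepsilon d/2}\le N^{-\varepsilon^2/4}$.

Sum these estimates over the bands, clip the result to $[1,4]$, and take its square root as $\hat\sigma_k$. Chebyshev's inequality and a union bound over the $m=O(\log^2N)$ coordinates complete the proof. $\square$

*Proof of Theorem 3.1(ii) and (iii).* Put $\delta=N^{-\varepsilon^2/5}$, and draw $\sigma$ uniformly from $[1,2]^m$. Under $f_\sigma$, the data can be represented as $X=\sum_k\sigma_kY_k$, where the $Y_k$ are independent Gaussian fields whose laws do not involve $\sigma$. For any kernel $K$, its output $X^*$ is a measurable function of $S(X)$ and of an independent random seed.

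For (ii), choose $\varepsilon$ so small that $m>(1-\epsilon)D_N^*$ for large $N$. Conditionally on the $Y_k$ and the seed, $S$ is a polynomial map of $\sigma$ with fewer than $m$ entries. Lemma C.1 gives, uniformly in $K$,

$$\mathbb P\big(|\hat\sigma(X^*)-\sigma|_\infty<\delta\big)\le6m^3N^{o(1)}\delta\to0 .$$

For (iii), take $\varepsilon=1/5$ and condition on the seed. If $S$ takes at most $M$ values, so does $\hat\sigma(X^*)$. The same probability is then at most $M(2\delta)^m$, which tends to zero if $\log M\le c\log^3N$ with $c$ small.

In both cases there is, for each $K$, a value of $\sigma$ for which the event $\{|\hat\sigma-\sigma|_\infty<\delta\}$ has probability $o(1)$ under $KP_{f_\sigma}^S$. By Lemma C.2, this event has probability $1-o(1)$ under $P_{f_\sigma}$. Hence $\Delta_N(S)\to1$. $\square$
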